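# Sharp bounds on the advantage of optimal Bayesian classifiers over polynomial classifiers in the conjugate Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much the optimal Bayesian classifier can gain over the best polynomial classifier of a given degree. The setting is two Gaussian classes with independent normal-inverse-Wishart posteriors, whose effective Student densities have at least one degree of freedom. All bounds are worst-case over dimensions and posteriors. If the rarer class has probability $c$ and the optimal error tends to zero, the largest possible limiting error of the best quadratic classifier is exactly $\min\{c,(1-c)/2\}$. For degree $j$, the largest possible gain is $\exp(-\Theta(j^{3/2}))$. Hence the degree needed to come within $\epsilon$ of the optimal error in every such model is $\Theta((\log 1/\epsilon)^{2/3})$. The proof rests on matching bounds for the approximation of power curves by real algebraic curves.

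*Keywords:* Bayesian classification; Robust classification; Quadratic discriminant analysis; Polynomial classifiers; Lower bounds

## 1. Introduction

Dalton and Dougherty [1,2] defined the optimal Bayesian classifier (OBC) by minimizing posterior expected error over all classifiers. In [2] they observe that this solves the robust classification problem, which had earlier been solved only among the Bayes classifiers of individual states [3]. In a Gaussian model those classifiers are quadratic, as is every plug-in rule. The OBC, in contrast, is given by a polynomial whose degree grows with the dimension and the sample size. We ask how much this additional complexity can be worth.

The Student discriminant underlying the Gaussian OBC goes back to Geisser [4]. Optimal linear classifiers were studied by Anderson and Bahadur [5] for known Gaussian classes, and by Enis and Geisser [6] in the predictive setting. More recently, Zabolotnii [7] examined the excess error of quadratic discriminant analysis for elliptical classes and gave an asymptotically optimal sieve of fractional powers. We know of no earlier sharp worst-case bound on the cost of restricting the degree.

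Section 2 treats quadratic classifiers. Their error can approach $1/4$ for equally likely classes, and $1/3$ for class probabilities $1/3$ and $2/3$, while the error of the OBC tends to zero. In that limit these constants cannot be increased. Section 3 shows that algebraic curves of degree $O(T^{2/3})$ can follow $v=u^\gamma$, $0<\gamma\le1$, to relative accuracy $e^{-T}$ throughout $e^{-T}\le u\le e^T$. Section 4 uses this result and a converse to find the worst-case cost of degree $j$.

We first recall the model. Let $c$ be the posterior expected probability of class 0, and let $f_0,f_1$ be the effective class-conditional densities on $\mathbb R^D$. By [2, Theorems 1 and 2], a classifier $\psi$ has expected error

$$\widehat\varepsilon(\psi)=c\int_{\psi=1}f_0+(1-c)\int_{\psi=0}f_1,$$

and $\psi_{\rm OBC}=\mathbf I_{\Lambda>0}$, where $\Lambda=\log\frac{(1-c)f_1}{cf_0}$. Writing $\varepsilon_{\rm OBC}$ for its error, we have

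$$\widehat\varepsilon(\psi)-\varepsilon_{\rm OBC}=\int_{\psi\ne\psi_{\rm OBC}}|cf_0-(1-c)f_1|. \tag{1}$$

In particular, the set $\{|\Lambda|\le\delta\}$ contributes at most $\delta$ to (1).

Under independent normal-inverse-Wishart posteriors, the effective densities are multivariate Student densities [1]:

$$f_y\propto P_y^{-(k_y+D)/2},\qquad P_y(\mathbf x)=1+k_y^{-1}(\mathbf x-\mathbf m_y)^T\Psi_y^{-1}(\mathbf x-\mathbf m_y). \tag{2}$$

Every pair of Student densities arises in this way. A point from $f_y$ can be written

$$\mathbf X=\mathbf m_y+\Psi_y^{1/2}\mathbf Z/V_y, \tag{3}$$

where $\mathbf Z$ is standard Gaussian and $V_y^2\sim\chi^2_{k_y}/k_y$ is independent of it.

A *model* is any choice of $D$, $c\in(0,1)$ and densities (2) with $k_0,k_1\ge1$. The last condition holds for every proper posterior with integer degrees of freedom. For integer $k_y$, the OBC is a polynomial classifier of degree at most $2(D+\max_y k_y)$. It is quadratic when $k_0=k_1$. Define

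$$\varepsilon_j=\inf_{\deg H\le j}\widehat\varepsilon(\mathbf I_{H>0}),\qquad \Gamma_j=\sup_{\rm models}(\varepsilon_j-\varepsilon_{\rm OBC}).$$

Throughout, $C$ denotes a positive absolute constant that may change between occurrences.

## 2. Quadratic classifiers and robust classification

The infimum of expected error over the Bayes classifiers of all Gaussian states, which is the criterion of [3], equals $\varepsilon_2$. These classifiers are quadratic. Conversely, suppose a quadratic $H$ takes both signs. Choose $s$ large and then $\tau$ small. By continuity in $\mathbf x_0$, some $N(\mathbf x_0,\tau I)$ satisfies $\mathrm E\,e^{sH}=(1-c)/c$. This distribution and its tilt by $e^{sH}$ form a Gaussian pair with Bayes classifier $\mathbf I_{H>0}$. Constant classifiers are limits of these. The next theorem therefore also measures the cost of the constraint in [3].

**Theorem 1** (*Cost of a quadratic boundary*). *Fix $c\in(0,1/2]$. With the supremum taken over all models having this $c$,*

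$$\lim_{\delta\downarrow0}\ \sup\{\varepsilon_2:\varepsilon_{\rm OBC}\le\delta\}=\min\Big\{c,\frac{1-c}2\Big\}.$$

**Proof.** *Lower bound.* Fix a small $\eta>0$ and put $I=(1-\eta,1+\eta)$. Choose an integer $k_1$ so large that $s/V_1\in I$ with probability exceeding $1-\eta$, where $s$ is the median of $V_1$. Take

$$\mathbf m_0=\mathbf m_1=0,\qquad \Psi_0=I_D/D,\qquad \Psi_1=s^2I_D/D,\qquad k_0=D\to\infty.$$

In both classes the direction $\mathbf u$ of $\mathbf X$ is uniform and independent of the radius. The radius tends to 1 in class 0. In class 1 it converges to a continuous law with median 1. Thus a shrinking interval $I_D'$ about 1 has class-0 probability tending to one and class-1 probability tending to zero, so $\varepsilon_{\rm OBC}\to0$.

Along a ray, a quadratic has the form $H(r\mathbf u)=H_2(\mathbf u)r^2+(\mathbf b^T\mathbf u)r+H_0$. If it changes sign twice in $I$, then $H_0\neq0$, and summing the reciprocals of the roots gives

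$$\frac2{1+\eta}<-\frac{\mathbf b^T\mathbf u}{H_0}<\frac2{1-\eta}.$$

This event has probability at most $C\eta$, because the density of $\log|u_1|$ is bounded uniformly in $D\ge3$.

On every other ray, the classifier is almost everywhere constant on $I$ or has one threshold there. It therefore assigns class 1 to all of $I_D'$, or assigns class 0 to a whole component of $I\setminus I_D'$. Its conditional error is at least $c-o(1)$ or $(1-c)(1/2-\eta)-o(1)$, respectively, uniformly in $H$. Letting $\eta\to0$ proves the lower bound.

*Upper bound.* Consider a sequence of models with $\varepsilon_{\rm OBC}\to0$. We may pass to subsequences. Name the classes $a,b$ so that $k_a\ge k_b$. A constant classifier has error $c$, and both class probabilities are at most $1-c$. It thus suffices to find quadratic classifiers with class-$a$ error $o(1)$ and class-$b$ error at most $1/2+o(1)$.

After an affine transformation, $\mathbf m_a=0$ and $\Psi_a=I_D$. Put $s_y^2=1/D+1/k_y$, and let $G_k$ have the law of $\log(\chi_k^2/k)$. In class $a$, $\log(|\mathbf X|^2/D)$ is distributed as $G_D-G_{k_a}$ with independent terms.

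Suppose first that $s_a/s_b$ has a positive limit. When $k$ converges in $[1,\infty]$, Stirling's formula and Scheffé's lemma show that $\sqrt k\,G_k$ converges in total variation to a law with everywhere positive density. Along a subsequence, the same is then true of $(G_D-G_k)/s_b$ for both $k=k_a$ and $k=k_b$.

Let $g$ be the Student density with location 0, scale $I_D$ and $k_b$ degrees of freedom. The preceding limits show that $g$ and $f_a$ are mutually contiguous. Since $f_a$ and $f_b$ become singular, so do $g$ and $f_b$. The set $\{g>f_b\}$ is quadratic. Its $f_b$-probability tends to zero, while its $g$-probability, and hence its $f_a$-probability, tends to one.

Now suppose that $s_a/s_b\to0$. Then $D\to\infty$ and $s_a\sqrt{k_b}\to0$. In class $a$, $\log|\mathbf X|^2$ lies with probability tending to one in an interval $I$ of length $o(k_b^{-1/2})$. If $\operatorname{tr}\Psi_b=o(|\mathbf m_b|^2)$, the ball of radius $|\mathbf m_b|/2$ about $\mathbf m_b$ separates the classes with vanishing error. We may therefore assume $|\mathbf m_b|^2=O(\operatorname{tr}\Psi_b)$.

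Use (3) in class $b$, and put $w=-\log V_b$. Then

$$\frac{\partial}{\partial w}\log|\mathbf X|^2=\frac{2\mathbf X^T(\mathbf X-\mathbf m_b)}{|\mathbf X|^2}.$$

The denominator is $O_P(\operatorname{tr}\Psi_b)$. Given $V_b$, the numerator is a quadratic in $\mathbf Z$ with mean $2\operatorname{tr}\Psi_b/V_b^2$. The Carbery–Wright inequality [8] states that $\Pr(|p(\mathbf Z)|\le t\|p\|_2)\le C\sqrt t$ for every nonzero quadratic $p$. Hence, for each $\epsilon>0$, there is a $t>0$ such that the derivative has modulus at least $t$ with probability at least $1-\epsilon$, along the whole sequence.

For fixed $\mathbf Z$, the map $w\mapsto\log|\mathbf X|^2$ takes each value at most twice. The density of $w$ is at most $C\sqrt{k_b}$. Consequently,

$$\Pr\nolimits_b(\log|\mathbf X|^2\in I)\le\epsilon+C\sqrt{k_b}\,|I|/t=\epsilon+o(1).$$

One side of $I$ therefore has class-$b$ probability at least $1/2-o(1)$. Assigning that side to $b$ gives the required quadratic classifier. □

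## 3. Approximation of power curves

By (2), the boundary of the OBC is a power curve in the variables $P_0,P_1$. For fixed $\gamma\in(0,1)$, rational functions of degree $j$ approximate $u^\gamma$ on $[0,1]$ with best error $\exp(-\Theta(\sqrt j))$ [9,10]. A classifier may instead use an implicit curve, which has order $j^2$ coefficients. Using these to obtain high-order contact is the classical idea of Hermite–Padé approximation [11]. For classification we must also exclude all other real branches, since they would create wrongly labeled regions.

We do this by adding terms that are each monotone in $v$. Poisson summation will show that the sum nearly vanishes on the curve. The next two lemmas remove its low frequencies without destroying monotonicity.

Fix $\gamma\in(0,1]$ and a large integer $h$. Put $K=h^2$ and $Q=10^4K$. Dirichlet's theorem gives coprime integers $0\le a\le q$, with $1\le q\le Q$, such that

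$$\theta=q\gamma-a,\qquad |\theta|\le1/Q.$$

We have $|\theta|\le2\gamma$: either $a=0$ and $\theta=\gamma$, or $\gamma\ge1/(2Q)$.

For a probability measure $\mu$ on $\mathbb Z$, write $\widehat\mu(t)=\sum_b\mu_be^{2\pi ibt}$. The first lemma adapts the duality argument used to construct positive quadrature rules [12].

**Lemma 1** (*Frequencies not divisible by $q$*). *There is a probability measure $\mu$ on the integers in $[-M,M]$, with $1\le M\le CK$, such that $\widehat\mu(\gamma n)=0$ whenever $|n|\le K$ and $q\nmid n$.*

**Proof.** Let $p\ge0$ be an integer with $qp|\theta|\le1/40$, and put $L=10q$. We claim that some probability measure on $\{0,\dots,L\}$ has Fourier transform zero at all the points

$$\gamma(qp+\ell),\qquad 0<|\ell|\le q/100. \tag{4}$$

Otherwise, by convex separation, some function $f(b)=\operatorname{Re}\sum_\ell z_\ell e^{2\pi i\gamma(qp+\ell)b}$ is positive on $\{0,\dots,L\}$. Put $\omega=2\pi p\theta$, so that $|\omega|L\le\pi/2$. We can write

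$$f(b)=\frac{\sin\omega(L-b)}{\sin\omega L}R_0(\gamma b)+\frac{\sin\omega b}{\sin\omega L}R_1(\gamma b),$$

with the coefficients interpreted by continuity at $\omega=0$. Here $R_0,R_1$ are real trigonometric polynomials of period one, mean zero and degree at most $q/100$.

Suppose $\|R_0\|_1\ge\|R_1\|_1$, so that $\|R_0\|_1>0$. The other case is identical, using the last $q$ values of $b$ in place of the first. For $0\le b<q$, positivity gives $R_0(\gamma b)>-|R_1(\gamma b)|/4$.

The arcs $I_b$ of length $1/q$ centered at $ab/q$ partition the circle, and $\gamma b$ lies in the tripled arc $3I_b$. For $t\in I_b$, the negative part of $R_0$ therefore satisfies

$$R_0^-(t)\le\tfrac14|R_1(t)|+\int_{3I_b}\big(|R_0'|+\tfrac14|R_1'|\big).$$

Integrate, and apply Bernstein's inequality $\|R'\|_1\le2\pi(\deg R)\|R\|_1$. This gives

$$\tfrac12\|R_0\|_1\le\Big(\tfrac14+3\cdot\tfrac54\cdot\tfrac{2\pi}{100}\Big)\|R_0\|_1<\tfrac12\|R_0\|_1,$$

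a contradiction. The claim follows.

Now let $1\le n\le K$ with $q\nmid n$. There are integers $1\le d\le100$ and $p\ge0$ with $|dn-qp|\le q/100$. They satisfy $qp|\theta|\le1/50$. If $dn\ne qp$, the measure from (4), dilated by $d$, annihilates the frequency $\gamma n$.

If $dn=qp$, then $an/q$ is a noninteger rational with denominator at most 100. Thus $\gamma n$ is at distance at least $1/200$ from $\mathbb Z$, and $\cos(2\pi b\gamma n)\le0$ for some $1\le b\le50$. A symmetric probability measure on $\{0,\pm b\}$ annihilates this frequency.

There are at most $100(100K/q+2)$ pairs $(d,p)$. Each requires at most two measures, whose support radii total at most $1000q+50$. Let $\mu$ be the convolution of all these measures. Its support radius is at most $C(K+q)\le CK$. Negative $n$ follow by conjugation. □

Assume now that $\theta\neq0$, and set

$$J=\lfloor K/q\rfloor,\qquad \omega=2\pi q|\theta|,\qquad \sigma=h\theta^2.$$

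Let $N$ be the least odd integer with $N\ge\max\{4M/q,1000(J+1)\}$. Let $\nu$ be the least multiple of $2\pi/\omega$ with $\nu\ge2N$. Then

$$K\le qN\le CK,\qquad J\omega\le10^{-3},\qquad 1/q\le\nu|\theta|\le2N|\theta|+1/q\le C. \tag{5}$$

Moreover, $\sigma\nu^2\le8h\theta^2N^2+2h/q^2\le CN/h$. We take $h$ large enough that $\sigma\nu^2\le10^{-6}N$. Write $\mathcal L=d^2/dz^2$.

**Lemma 2** (*Frequencies divisible by $q$*). *There is a real odd polynomial $\varphi(z)$ of degree $N$ in $\sinh z$ such that:*

1. *$(e^{\sigma\mathcal L}\varphi)(ip\omega)=0$ for all integers $|p|\le J$;*
2. *$\varphi'\ge\nu/2$ and $\varphi'\ge N|\varphi|/2$ on $\mathbb R$;*
3. *$|\varphi(z)|\le2e^{2\nu|z|}$ on $\mathbb C$.*

**Proof.** Put $w=\sinh z$. For $|w|<1$ we have $\sinh(\nu\operatorname{arcsinh}w)=\sum_{\ell\text{ odd}}s_\ell w^\ell$, where

$$s_1=\nu,\qquad s_{\ell+2}=\frac{\nu^2-\ell^2}{(\ell+1)(\ell+2)}s_\ell. \tag{6}$$

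This series vanishes at the nodes $w_p=i\sin p\omega$, $|p|\le J$. Let $S$ be its truncation at degree $N$. For odd $\ell\le N$,

$$(\nu/2)^\ell/\ell!\le s_\ell\le\nu^\ell/\ell!.$$

Put $r=N/(100\nu)$ and $\|\sum b_\ell w^\ell\|=\sum|b_\ell|r^\ell$. Since $J\omega\nu\le2NJ\omega+2\pi J\le N/100$, all nodes lie in $|w|\le r$. Also $s_Nr^N\le(e/100)^N\le e^{-3.6N}$. From degree $N$ onward, successive terms $|s_\ell|r^\ell$ decrease by a factor of at least $10^4$. Hence $|S(w_p)|\le e^{-3.6N}$.

We have $\mathcal Lw^\ell=\ell^2w^\ell+\ell(\ell-1)w^{\ell-2}$. On polynomials of degree at most $N$ this gives $\|\mathcal L\|\le2\cdot10^4\nu^2$, so $\sigma\|\mathcal L\|\le N/50$. By (6), $\mathcal LS=\nu^2S-(\nu^2-N^2)s_Nw^N$. Therefore

$$e^{\sigma\mathcal L}S=e^{\sigma\nu^2}S-(\nu^2-N^2)s_N\int_0^\sigma e^{(\sigma-t)\nu^2}e^{t\mathcal L}w^N\,dt,$$

and the left side has modulus at most $e^{-3N}$ at every node.

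Let $R$ interpolate these values with degree at most $2J$. By symmetry, $R$ is real and odd. Since $|w_p-w_{p'}|\ge|p-p'|\omega/2$, Lagrange's formula gives

$$\|R\|\le e^{-3N}\sum_{p=-J}^J\frac{(4r/\omega)^{2J}}{(J+p)!(J-p)!}=e^{-3N}\frac{(8r/\omega)^{2J}}{(2J)!}\le e^{-3N+N/50}.$$

The last step uses $\nu\omega\ge2\pi$.

Set $\varphi=S-e^{-\sigma\mathcal L}R=\sum d_\ell w^\ell$. Property 1 holds by construction. The correction has norm at most $e^{-2N}$ and degree at most $2J\le N/500$. In these degrees $s_\ell r^\ell\ge(N/200)^\ell/\ell!\ge1$. Thus $s_\ell/2\le d_\ell\le3s_\ell/2$ for all odd $\ell\le N$.

For real $z$, every term of $\varphi'=\cosh z\sum\ell d_\ell w^{\ell-1}$ is nonnegative, so $\varphi'\ge\nu/2$. For $\ell\le N-2$, (6) gives $\ell(\ell+2)d_{\ell+2}/d_\ell\ge\nu^2/8$. The arithmetic–geometric mean inequality then yields

$$\ell d_\ell w^{\ell-1}+(\ell+2)d_{\ell+2}w^{\ell+1}\ge Nd_\ell|w|^\ell.$$

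In addition, $Nd_Nw^{N-1}\cosh z\ge Nd_N|w|^N$. Summing proves $2\varphi'\ge N|\varphi|$.

Finally, $|\varphi(z)|\le\frac32\sum_{\ell\le N}(\nu|w|)^\ell/\ell!$. Property 3 follows from $|w|\le2|z|$ when $|z|\le1$, and from $|w|\le e^{|z|}$ otherwise. □

**Theorem 2** (*Approximating a power curve*). *For every $\gamma\in(0,1]$ and every integer $h$ exceeding an absolute constant, there is a real polynomial $F(u,v)$ of degree at most $Ch^2$ with the following property. If $u,v>0$, $|\log u|\le h^3$, and $\eta=\log v-\gamma\log u$ satisfies $|\eta|\ge\gamma e^{-h^3}$, then $F(u,v)$ has the sign of $\eta$.*

**Proof.** If $\theta=0$, take $F=v^q-u^a$. Otherwise put $\xi=\log u$ and $\lambda=\alpha+\gamma b-\xi/(2h)$, and define

$$E(\xi,\eta)=\sum_b\mu_b\sum_{\substack{\alpha\in\mathbb Z\\|\alpha|\le M+h^2}}e^{b\eta-h\lambda^2}\varphi(q\eta-2h\theta\lambda). \tag{7}$$

Expanding the square gives

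$$e^{\xi^2/(4h)}E=\sum_{b,\alpha}\mu_be^{-h(\alpha+\gamma b)^2}u^\alpha v^b\,\varphi\Big(\log\frac{v^q}{u^a}-2h\theta(\alpha+\gamma b)\Big).$$

This is a Laurent polynomial, and by (5) its exponents have modulus at most $Ch^2$. Multiplying by a monomial gives a polynomial $F$ of the required degree with the sign of $E$. Assume from now on that $|\xi|\le h^3$.

*Monotonicity.* By Lemma 2 and $N\ge4M/q$, we have $b\varphi+q\varphi'\ge q\varphi'/2\ge q\nu/4$. Thus $E$ is strictly increasing in $\eta$ on all of $\mathbb R$. For each $b$, some term of (7) has $|\lambda|\le1/2$. Consequently,

$$\partial_\eta E\ge\tfrac14q\nu\,e^{-1-h/4}\ge e^{-h}/|\theta|\qquad(|\eta|\le1/M). \tag{8}$$

*Value on the curve.* Set $\eta=0$ and extend the sum to all $\alpha\in\mathbb Z$. Each added term has $|\lambda|\ge h^2/2$ and modulus at most $2\mu_be^{-h\lambda^2+Ch|\lambda|}$. For large $h$, their total is at most $e^{-9h^3}$.

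Put $\widetilde\varphi=e^{\sigma\mathcal L}\varphi$. Checking each exponential $e^{mz}$ in $\varphi$ shows that

$$\int e^{-h\lambda^2}\varphi(-2h\theta\lambda)e^{-2\pi in\lambda}\,d\lambda=\sqrt{\pi/h}\;e^{-\pi^2n^2/h}\,\widetilde\varphi(2\pi i\theta n).$$

By Poisson summation, the extended sum equals

$$\sqrt{\pi/h}\sum_{n\in\mathbb Z}e^{-\pi^2n^2/h-\pi in\xi/h}\,\widehat\mu(\gamma n)\,\widetilde\varphi(2\pi i\theta n). \tag{9}$$

Every term with $|n|\le h^2$ vanishes, by Lemma 1 if $q\nmid n$ and by Lemma 2 if $q\mid n$.

For a standard Gaussian $Z$ we have $\widetilde\varphi(z)=\mathrm E\,\varphi(z+\sqrt{2\sigma}Z)$. Lemma 2 and (5) therefore give $|\widetilde\varphi(2\pi i\theta n)|\le e^{C(|n|+h)}$. Hence (9) has modulus at most $e^{-9h^3}$ for large $h$, and $|E(\xi,0)|\le2e^{-9h^3}$.

By (8), the unique zero of $E(\xi,\cdot)$ satisfies $|\eta|\le|\theta|e^{-2h^3}<\gamma e^{-h^3}$. □

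For the converse, we reduce to one variable by sampling at roots of unity. We then use the logarithmic integral from Newman's lower bound [9].

**Theorem 3** (*Limit on algebraic approximation*). *Let $q\ge2$ be an integer, let $F(u,v)$ be a nonzero polynomial of degree less than $q$, and let $0<\delta<q^{-2}$. The set of real $\xi$ such that*

$$F\big(e^\xi,e^{(1+1/q)\xi+\eta}\big)=0\quad\text{for some }\eta\in[-\delta,\delta]$$

*has Lebesgue measure at most $5q^3/\log(1/(q^2\delta))$.*

**Proof.** Put $f(t)=F(t^q,t^{q+1})$, which has degree at most $q^2$, and let $M_f(t)=\max_{|z|=t}|f(z)|$.

For $t>0$, the polynomial $R(s)=F(t^q,t^{q+1}s)$ has degree less than $q$, and $R(\zeta)=f(\zeta t)$ whenever $\zeta^q=1$. By discrete Fourier inversion, its coefficients have modulus at most $M_f(t)$. In particular, $f\not\equiv0$. If $\xi=q\log t$ belongs to the set in question, then

$$|f(t)|=|R(1)-R(e^\eta)|\le q^2\delta\,M_f(t).$$

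On the other hand, summing over the nonzero roots $z_i$ of $f$,

$$\log\frac{M_f(t)}{|f(t)|}\le\sum_i\log\left|\frac{t+|z_i|}{t-|z_i|}\right|.$$

Each summand is nonnegative and has integral $\pi^2/2$ with respect to $dt/t$. Markov's inequality and $d\xi=q\,dt/t$ complete the proof. □

## 4. Convergence to the optimal Bayesian classifier

We now determine how quickly $\Gamma_j$ tends to zero. The lower bound needs only equally likely classes, equal locations and integer degrees of freedom.

**Theorem 4** (*Lower bound for degree $j$*). *For every sufficiently large $j$, there is a model with $D=2j$, $c=1/2$, $k_0=2$ and $k_1=1$ in which*

$$\varepsilon_j-\varepsilon_{\rm OBC}\ge\exp(-Cj^{3/2}).$$

**Proof.** Put $T=j^{3/2}$ and $q=D+1$, and take

$$P_0=1+|\mathbf x|^2,\qquad P_1=1+|\mathbf x|^2+e^Tx_1^2.$$

Define

$$\kappa^q=\frac{(1+e^T)\,\Gamma((D+1)/2)^2}{\pi\,\Gamma((D+2)/2)^2},\qquad \xi=\log P_0,\qquad \eta=\log\frac{P_1}\kappa-\Big(1+\frac1q\Big)\xi.$$

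The Student normalizing constants give $\Lambda=-q\eta/2$.

We first bound the class-0 density of $(\xi,\eta)$ on the rectangle $[T,2T]\times[-1,1]$. The variables $e^{-\xi}$ and $\beta=x_1^2/|\mathbf x|^2$ are independent, with laws $\mathrm{Beta}(1,D/2)$ and $\mathrm{Beta}(1/2,(D-1)/2)$. They are related to $\eta$ by

$$\kappa e^{\xi/q+\eta}=1+e^T(1-e^{-\xi})\beta.$$

On the rectangle, for large $j$, the logarithm of the left side lies in $[\sqrt j/2,2\sqrt j]$. Thus $0<\beta<D^{-2}$, where the density of $\beta$ is at least one. Also $\partial\beta/\partial\eta\ge e^{-T}$, and the density of $\xi$ is at least $e^{-2T}$. The joint density of $(\xi,\eta)$ on the event $x_1>0$ is therefore at least $e^{-3T}/2$.

Write $\mathbf x=(x_1,r\mathbf w)$ with $r>0$ and $|\mathbf w|=1$. The direction $\mathbf w$ is independent of $(x_1,r)$, and we condition on it. Let $H$ have degree at most $j$.

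If $H(x_1,r\mathbf w)\not\equiv0$, the product of the four polynomials $H(\pm x_1,\pm r\mathbf w)$ is a nonzero polynomial of degree at most $2j<q$ in $(x_1^2,r^2)$. After an invertible affine change of variables, it is such a polynomial in $(P_0,P_1/\kappa)$.

Apply Theorem 3 with $\delta=q^{-2}e^{-270T}$. Since $q\le3j$, the values of $\xi$ for which $H$ has a zero with $|\eta|\le\delta$ have measure at most $T/2$. For all remaining $\xi\in[T,2T]$, the classifier is constant on the segment $|\eta|\le\delta$, $x_1>0$. The same holds trivially if $H(x_1,r\mathbf w)\equiv0$.

On each such segment, the classifier disagrees with the OBC on one side of $\eta=0$. There the integrand of (1) is $\frac12|1-e^\Lambda|f_0\ge\frac14|\eta|f_0$. The excess error is therefore at least

$$\frac T2\cdot\frac{\delta^2}8\cdot\frac{e^{-3T}}2\ge e^{-CT}.\qquad\square$$

No model can do essentially worse, however large its dimension or degrees of freedom.

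**Theorem 5** (*Uniform upper bound*). *In every model and for every $j\ge1$,*

$$\varepsilon_j-\varepsilon_{\rm OBC}\le C\exp(-j^{3/2}/C).$$

**Proof.** By adjusting $C$, it suffices to treat large $j$. If $k_0=k_1$, the OBC is quadratic, so assume by symmetry that $k_0>k_1$. Put

$$A=(k_1+D)/2,\qquad B=(k_0-k_1)/2,\qquad \rho=\min\{A,B\}.$$

Then

$$\Lambda=A\log(P_0/P_1)+B\log P_0+\text{constant}. \tag{10}$$

Let $h$ be a large integer and $\tau=h^3/16$. We construct a classifier of degree at most $Ch^2$ with excess error at most $Ce^{-\tau/3}$. Taking $h$ of order $\sqrt j$ then proves the theorem.

*Case 1: $\rho\le e^\tau$.* If $A\ge B$, take $u\propto P_0$, $v\propto P_1/P_0$ and $\gamma=B/A$. Otherwise take $u\propto P_1/P_0$, $v\propto P_0$ and $\gamma=A/B$. For any normalization of $u$, we can normalize $v$ so that

$$\Lambda=\pm(\rho/\gamma)(\log v-\gamma\log u).$$

We need to control the range of $\log u$. For a standard Gaussian $Z$ and $s>0$,

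$$\mathrm E\,e^{-s(\alpha Z+\beta)^2}=\frac{e^{-s\beta^2/(1+2s\alpha^2)}}{\sqrt{1+2s\alpha^2}}\le\frac1{\sqrt{1+2s(\alpha^2+\beta^2)}}.$$

By diagonalization, every nonnegative quadratic $W$ in Gaussian variables with $\mathrm EW=1$ satisfies $\mathrm Ee^{-sW}\le(1+2s)^{-1/2}$. So does $W=V_y^2$, because $k_y\ge1$. Markov's inequality, applied to $W$ and to $\exp(-e^{2\tau}W)$, gives

$$\Pr(|\log W|>2\tau)\le3e^{-\tau}.$$

Apply this to $V_y^2$ and, conditionally on $V_y$, to $P_i(\mathbf X)/\mathrm E[P_i(\mathbf X)\mid V_y]$ for $i=0,1$. The conditional expectation has the form $\alpha+\beta/V_y^2$ with $\alpha,\beta\ge0$. It follows that, in class $y$, $\log u$ lies within $8\tau$ of a constant $\ell_y$, except with probability $12e^{-\tau}$.

If $|\ell_0-\ell_1|>16\tau$, a threshold on $u$ is a quadratic classifier with error at most $12e^{-\tau}$. Otherwise, normalize $u$ so that $\ell_0+\ell_1=0$. In both classes, $|\log u|\le h^3$ except with probability $12e^{-\tau}$.

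Take $F$ from Theorem 2, choose its overall sign to match $\Lambda$, and clear the positive denominator $P_0$. The resulting classifier has degree at most $Ch^2$. Where $|\log u|\le h^3$, it can differ from the OBC only if $|\Lambda|\le\rho e^{-h^3}\le e^{-\tau}$. By (1), its excess error is at most $13e^{-\tau}$.

*Case 2: $\rho>e^\tau$.* Write (10) as $\Lambda=B\log u+A\log v$, with $u\propto P_0$ and $v\propto P_0/P_1$. Normalize $u$ so that $s=\log u$ has mean zero in class 0.

In that class $1/P_0\sim\mathrm{Beta}(k_0/2,D/2)$. The trigamma function $\psi_1$ satisfies $|\psi_1'(t)|\le C/t^2$ for $t\ge1/2$, so

$$\mathrm E_0s^2=\psi_1\Big(\frac{k_0}2\Big)-\psi_1\Big(\frac{k_0+D}2\Big)\le\frac{CD}{k_0(k_0+D)}.$$

Since $B\le k_0/2$ and $A\ge D/2$, the event

$$\max\{B,B^2/A\}\,s^2\le\rho^{1/3} \tag{11}$$

has class-0 probability at least $1-C\rho^{-1/3}$.

Let $U(t)=(t-1)-(t-1)^2/2+(t-1)^3/3$. This polynomial is increasing and satisfies $U(t)\ge\log t$ for $t>0$. It also satisfies $U(t)\le\log t+C(\log t)^4$ for $|\log t|\le1$. Put

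$$\widetilde\Lambda=BU(u)+AU(v)\ge\Lambda.$$

Multiplication by $P_1^3$ shows that $\mathbf I_{\widetilde\Lambda>0}$ has degree at most 12.

Suppose that (11) holds and $\Lambda\le-\delta$, where $0<\delta\le1$. Then $v\le e^{-(Bs+\delta)/A}$. For large $h$, both $|s|$ and $|Bs+\delta|/A$ are at most one. Hence

$$\widetilde\Lambda\le-\delta+C\Big(Bs^4+\frac{(Bs+\delta)^4}{A^3}\Big)\le-\delta+C_1\rho^{-1/3}$$

for an absolute constant $C_1$. Take $\delta=C_1\rho^{-1/3}$.

The two classifiers disagree only where $\Lambda\le0<\widetilde\Lambda$, and there the integrand of (1) is at most $f_0$. At such points, either $|\Lambda|\le\delta$ or (11) fails. The excess error is thus at most $C\rho^{-1/3}\le Ce^{-\tau/3}$. □

## 5. Conclusion

For conjugate Gaussian models with $k_0,k_1\ge1$, Theorems 4 and 5 give

$$\Gamma_j=\exp\big(-\Theta(j^{3/2})\big)\qquad(j\to\infty).$$

Removing the model constraint from robust classification, as in [2], can reduce the expected error from nearly $1/3$ to nearly zero. Yet all but $\epsilon$ of the gain is always available at degree $O((\log1/\epsilon)^{2/3})$, independently of dimension and sample size, and no smaller order suffices.

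These bounds concern the worst posterior and need not describe a typical one. The constants in the exponent are not matched or optimized. Theorem 1 is exact in the limit of vanishing optimal error and implies $\Gamma_2\ge1/3$. We have not determined whether $\Gamma_2=1/3$.

## References

[1] L.A. Dalton, E.R. Dougherty, Optimal classifiers with minimum expected error within a Bayesian framework — Part I: Discrete and Gaussian models, Pattern Recognition 46 (2013) 1301–1314.

[2] L.A. Dalton, E.R. Dougherty, Optimal classifiers with minimum expected error within a Bayesian framework — Part II: Properties and performance analysis, Pattern Recognition 46 (2013) 1288–1300.

[3] E.R. Dougherty, J. Hua, Z. Xiong, Y. Chen, Optimal robust classifiers, Pattern Recognition 38 (2005) 1520–1532.

[4] S. Geisser, Posterior odds for multivariate normal classifications, Journal of the Royal Statistical Society B 26 (1964) 69–76.

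[5] T.W. Anderson, R.R. Bahadur, Classification into two multivariate normal distributions with different covariance matrices, Annals of Mathematical Statistics 33 (1962) 420–431.

[6] P. Enis, S. Geisser, Optimal predictive linear discriminants, Annals of Statistics 2 (1974) 403–410.

[7] S. Zabolotnii, Closed-form fractional radial links for elliptical Mahalanobis discriminant analysis, arXiv:2607.06089 (2026).

[8] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Mathematical Research Letters 8 (2001) 233–248.

[9] D.J. Newman, Rational approximation to $|x|$, Michigan Mathematical Journal 11 (1964) 11–14.

[10] H. Stahl, Best uniform rational approximation of $x^\alpha$ on $[0,1]$, Acta Mathematica 190 (2003) 241–306.

[11] K. Mahler, Perfect systems, Compositio Mathematica 19 (1968) 95–166.

[12] H.N. Mhaskar, F.J. Narcowich, J.D. Ward, Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature, Mathematics of Computation 70 (2001) 1113–1130.
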